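# Online Feature Selection: Linear Convergence of the Substitution Algorithm and Its Asynchronous Variation, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the selection of $s$ out of $p$ features that arrive one at a time and cannot all be stored. Yang, Fujimaki, Kusumura and Liu introduced the online substitution algorithm (OS) and its asynchronous variation (Asy-OS) for this task. They proved that the average squared step length over $K$ iterations is $O(1/K)$, so that accuracy $\epsilon$ costs order $\epsilon^{-2}$ iterations.

We show that under restricted strong convexity the cost of both algorithms is only logarithmic in $1/\epsilon$. The bound holds from the first iteration, for every restricted condition number $\kappa$ and every budget $s$, with no nondegeneracy condition. With random arrivals, the expected number of OS iterates that are not $\epsilon$-stationary is $O(s\kappa p+s\kappa^3\log(1/\epsilon))$. We also prove that every randomized algorithm that sees the objective only through the features it holds must load $\Omega(s\kappa p)$ features, provided $s\ge4\log_2\kappa$ and $p$ is large. In this regime stationarity takes $\Theta(s\kappa)$ passes, OS is optimal up to a constant factor, and acceleration is impossible.

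**Keywords:** Feature Selection; Online Learning; Asynchronous Parallel Optimization; Oracle Complexity

## 1. INTRODUCTION

In online feature selection, candidate features are too numerous to keep and are inspected one after another [13]. Optimization based methods decide what to keep by working on the problem

$$\min_w f(w)\qquad\text{s.t.}\quad\|w\|_0\le s, \tag{1}$$

where $f(w)$ is the training loss of the model with coefficients $w\in\mathbb R^p$. The OS algorithm of Yang et al. [16] holds only $s+1$ features at a time. It takes a gradient step on them and discards the one with the smallest coefficient. For step length $\eta<1/L$, where $L$ is a Lipschitz constant of the gradient, Theorem 1 of [16] gives

$$\frac1{K\eta^2}\sum_{k<K}\|w^{k+1}-w^k\|^2\le\frac{2\Delta}{K\eta(1-\eta L)}, \tag{2}$$

where $\Delta$ is the initial optimality gap. Their Theorem 2 gives the same rate for Asy-OS.

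This leaves two questions open. First, (2) allows order $\epsilon^{-2}$ steps longer than $\eta\epsilon$, although gradient descent converges linearly on each fixed support when the loss is strongly convex there. The difficulty is that a substitution can come arbitrarily late and gain arbitrarily little. Second, a short step only shows that the feature which has just arrived is poor. It does not tell us how many passes are needed before all features are poor.

We answer both questions. Our contributions are the following.

- **Linear convergence.** We replace $\epsilon^{-2}$ by $\log(1/\epsilon)$ for OS (Theorem 1) and Asy-OS (Theorem 2). The bounds control the step length and also a residual that tests all $p$ features. The algorithms use no refitting or Newton steps.
- **Accuracy costs few extra passes.** With random arrivals, the term proportional to $p$ does not depend on $\epsilon$ or $\Delta$.
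- **Optimality among all algorithms.** No algorithm that accesses $f$ through its held features can improve this term for OS by more than a constant factor. This remains true if it chooses the arrival order and has unlimited computing power (Theorem 3).

The upper bounds use restricted strong convexity. Yang et al. assume it for their analysis of local optima, but do not need it for (2).

### Notations and Definitions

- $\Omega(s)=\{w:\|w\|_0\le s\}$, where $1\le s<p$, and $\Delta=f(0)-\min_{\Omega(s)}f$.
- $w_S$ and $\nabla_Sf$ are restrictions to an index set $S$. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$.
- $\theta(w)$ is the $s$-th largest magnitude of an entry of $w$.
- The *residual* of $w\in\Omega(s)$ for step length $\eta$ is
$$R(w)=\max\Big\{\|\nabla_{\operatorname{supp}(w)}f(w)\|,\ \max_{j\notin\operatorname{supp}(w)}|\nabla_jf(w)|-\theta(w)/\eta\Big\}.$$
- A point is *$\epsilon$-stationary* if $R(w)\le\epsilon$. The case $\epsilon=0$ is the stationarity of Beck and Eldar [3], and $R$ is a form of the tolerance function in [18].
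- $O(\cdot)$ hides absolute constants only.

## 2. RELATED WORK

We compare our results with work on batch selection, streaming selection and asynchronous optimization.

### 2.1 Batch Feature Selection

Beck and Eldar [3] showed that accumulation points of projected gradient descent for (1) are stationary. Bertsimas et al. [4] proved a rate of the form (2). Alcantara and Lee [1] obtained linear and superlinear rates, and Zhou et al. [18] obtained a quadratic rate for a Newton method. These faster rates are local: they apply after a number of iterations that is not quantified.

For the $L_0$ penalized problem, Lu [11] bounded the number of support changes and the time between them. Our proof borrows this division into phases. Lu's iteration bound is logarithmic in $1/\epsilon$, but it depends on the ratio of the initial gap to the penalty and on a nondegeneracy margin over all supports.

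A different line of work proves linear convergence to the loss of the best $s^*$-sparse vector. It needs $s$ of order $\kappa^2s^*$ [9] or $\kappa s^*$ [2], and the exponent one is optimal under a complexity hypothesis [10]. Such results do not bound the time to stationarity at sparsity $s$.

Iteration counts proportional to the sparsity are known for pursuit methods under recovery conditions [17, 5, 14]. Those arguments group the coefficients of a target vector by magnitude. Our Lemma 6(b) is an integral version of this idea, with a target taken from the run itself. We know of no published bound for (1) that is logarithmic in $\Delta/\epsilon^2$ and polynomial in $s$ and $\kappa$ under Assumptions 1 and 2 alone.

### 2.2 Streaming Feature Selection

Grafting [13] works with an $L_1$ penalty, whereas OS [16] enforces the budget directly. Elenberg et al. [7] and Gurumoorthy and Dhurandhar [8] study approximation ratios for streaming selection. Our subject is the time to convergence.

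Our lower bound follows the tradition of hard functions that reveal one coordinate at a time [12, 6]. Like the impossibility result of [7], it hides features that are useful only in combination among decoys. The new difficulty is to build a chain of order $s\kappa$ features along which no $s$-sparse vector is stationary before the end.

### 2.3 Asynchronous Parallel Optimization

We absorb delays by adding weighted recent step lengths to the objective. This device is standard; see, for example, [15]. Zhou et al. [19] analyze an asynchronous proximal method that allows nonconvex penalties, and obtain a linear rate under an additional error bound condition. We need no such condition.

## 3. ALGORITHM

We recall the two algorithms of [16]. They contain a damping parameter $m\ge1$, and we treat the undamped case $m=1$.

### 3.1 Online Substitution Algorithm

OS starts from $w^0=0$ and the retained set $S^0=\emptyset$. Iteration $k=0,1,\dots$ has three steps.

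1. Receive a feature $j_k\notin S^k$ and put $U=S^k\cup\{j_k\}$.
2. Compute $v=w^k_U-\eta\nabla_Uf(w^k)$.
3. If $|U|>s$, remove from $U$ an index with the smallest $|v_i|$. Let $S^{k+1}$ be the resulting set, and let $w^{k+1}$ equal $v$ on $S^{k+1}$ and zero elsewhere.

Ties are broken arbitrarily. The feature $j_k$ is *accepted* if $j_k\in S^{k+1}$.

### 3.2 Asynchronous Online Substitution Algorithm

There are $q$ workers, where $q$ divides $s$. They hold disjoint sets $S^k(1),\dots,S^k(q)$ of size at most $s/q$, with union $S^k$.

In iteration $k$, one worker $t_k$ receives $j_k\notin S^k$. It performs the three steps on $U=S^k(t_k)\cup\{j_k\}$ with capacity $s/q$, using the stale gradient $\hat g^k=\nabla f(w^{k-d_k})$. Coordinates outside $U$ do not change, and we put $w^k=0$ for $k<0$. OS is the case $q=1$, $d_k=0$.

Arrivals are *random* if $j_k$ is uniform outside $S^k$, given the past and $t_k$. Uniform arrivals are also used in the analysis of Asy-OS in [16].

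## 4. THEORETICAL ANALYSIS

This section states the convergence results and the lower bound. All proofs are in Appendix A. The function $f$ is differentiable and satisfies two assumptions.

**Assumption 1 (Restricted Lipschitz gradient).** If $|U|\le2s+2$ and $u,v$ are supported in $U$, then $\|\nabla_Uf(u)-\nabla_Uf(v)\|\le L\|u-v\|$.

**Assumption 2 (Restricted strong convexity).** There is $\rho>0$ such that, for all $w,\bar w\in\Omega(s)$,
$$f(\bar w)\ge f(w)+\langle\nabla f(w),\bar w-w\rangle+\tfrac\rho2\|\bar w-w\|^2 .$$

Put $\kappa=L/\rho$. Given $\epsilon>0$, call iteration $k$ *bad* if
$$R(w^k)>\epsilon\qquad\text{or}\qquad\|w^{k+1}-w^k\|>\eta\epsilon .$$
Let $N_\epsilon$ be the number of bad iterations in the whole infinite run.

### 4.1 Convergence of the OS Algorithm

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\delta:=1-\eta L>0$. With random arrivals, OS satisfies*
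$$\mathbb E N_\epsilon\le\frac{528\,sp}{\eta\rho\delta}+O\!\left(\frac{s}{(\eta\rho\delta)^3}\log\Big(2+\frac{\Delta}{\eta\delta\epsilon^2}\Big)\right).$$
*For this bound, Assumption 1 is needed only for $|U|\le s+1$.*

*If instead the features arrive in passes, each of which visits all features in an arbitrary order and skips those currently retained, then*
$$N_\epsilon=O\!\left(\frac{sp^4}{(\eta\rho\delta)^3}\log\Big(2+\frac{p\Delta}{\eta\delta\epsilon^2}\Big)\right).$$

For the step length $\eta=1/(2L)$ recommended in [16], the first bound becomes
$$\mathbb E N_\epsilon=O\big(s\kappa p+s\kappa^3\log(2+L\Delta/\epsilon^2)\big). \tag{3}$$

Markov's inequality turns (3) into a rate. There are absolute constants $c_1,c_2>0$ with the following property. If $K\ge c_1s\kappa(p+\kappa^2)$, then with probability at least $9/10$, at least nine tenths of the first $K$ iterations satisfy
$$\max\Big\{R(w^k)^2,\ \frac{\|w^{k+1}-w^k\|^2}{\eta^2}\Big\}\le L\Delta\,\exp\Big(-\frac{c_2K}{s\kappa^3}\Big).$$
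Inequality (2) gives $O(L\Delta/K)$ here, and only for the second quantity. Like (2), our bound concerns most iterates rather than the last one.

### 4.2 Convergence of the Asy-OS Algorithm

**Assumption 3 (Bounded staleness).** We have $0\le d_k\le\tau$ for all $k$, and each worker performs at least one of any $\tau+1$ consecutive iterations.

This is the bounded staleness assumption of [16] for workers that run without pauses.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Put $T=2\tau+1$ and suppose that $\delta:=1-T\eta L>0$. With random arrivals, Asy-OS satisfies*
$$\mathbb E N_\epsilon\le\frac{528\,T^2sp}{\eta\rho\delta}+O\!\left(\frac{T^4s}{(\eta\rho\delta)^3}\log\Big(2+\frac{T\Delta}{\eta\delta\epsilon^2}\Big)\right).$$

The order of the workers and their delays may be adversarial. The residual refers to the global budget $s$, although each worker compares an arriving feature only with its own features.

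### 4.3 Optimality

An *algorithm with memory $M$* holds a set $U$ of at most $M$ features, initially empty. In one step it may discard features, and it *loads* one feature of its choice. It is then told the entire restriction of $f$ to vectors supported in $U$. It may be randomized, remember everything it was told, and compute without limit. Its output is a vector in $\Omega(s)$ supported in its final set $U$. OS has memory $s+1$ and makes one load per iteration.

**Theorem 3.** *Let $0<\vartheta\le1$, $\kappa\ge12000/\vartheta^2$, $s\ge4\log_2\kappa$, $M\ge s$ and $p\ge M(s\kappa)^2$. Put $\rho=1/(\kappa-1)$, $L=1+\rho$ and $\eta=\vartheta/L$.*

*For every algorithm with memory $M$ that makes at most $10^{-8}\vartheta^2s\kappa p$ loads, there is a $\rho$-strongly convex function $f$ on $\mathbb R^p$ with $L$-Lipschitz gradient and $\Delta\le8s\kappa/\vartheta^2$, on which the output satisfies*
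$$R(w)>\frac1{10\kappa}$$
*with probability at least $3/4$.*

Take $\vartheta=1/2$ and any $\epsilon$ between $e^{-p/\kappa^2}$ and $1/(10\kappa)$. On the class of functions in Theorem 3, (3) gives $\mathbb EN_\epsilon=O(s\kappa p)$. A uniformly chosen iterate among the first $O(s\kappa p)$ iterates of OS is then $\epsilon$-stationary with probability $9/10$. Hence the optimal number of loads is $\Theta(s\kappa p)$, and OS attains it.

The theorem also applies to batch methods. A full gradient at a point with fewer than $M$ nonzero entries costs at most $p$ loads. So does an exact minimization over $M$ coordinates. Any method built from these operations therefore needs $\Omega(s\kappa)$ of them when $\vartheta$ is constant, whatever momentum or Newton steps it uses.

## 5. CONCLUSIONS

Under restricted strong convexity, OS and Asy-OS reach stationarity at a global linear rate, for every budget and condition number. In high dimension, OS uses the optimal number $\Theta(s\kappa)$ of passes.

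We do not claim that the factor $s\kappa^3$ in front of the logarithm, the dependence on $\tau$, or the factor $p^4$ for arbitrary orders is optimal. Our hard functions are not quadratic, so the complexity for least squares remains open.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorems 1 and 2

Let $\mathcal F_k$ be the history of iterations $0,\dots,k-1$. Both theorems follow from one statement.

**Proposition 4.** *Suppose that Assumptions 1–3 hold and that $\delta=1-(2\tau+1)\eta L>0$. Let $\sigma\ge\tau$ be an integer and let $\pi>0$. Suppose that for every $k$, every worker $t$ and every $j\notin S^k$, the following event has probability at least $\pi$ given $\mathcal F_k$: in one of the iterations $k,\dots,k+\sigma$, feature $j$ is received by $t$ or accepted by some worker. Put*
$$T=2\sigma+1,\quad\Gamma=\frac{11T}{\eta\rho\delta},\quad\lambda=\frac{32T}{\eta\delta},\quad\epsilon_0=\frac{\epsilon^2}{\lambda},\quad\Lambda=\ln\Big(2+\frac{\Delta}{\epsilon_0}\Big).$$
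*Then $\mathbb EN_\epsilon\le48\,sT\Gamma/\pi+O(sT\Gamma^3\Lambda)$.*

For random arrivals take $\sigma=\tau$ and $\pi=1/p$. Indeed, at the next iteration of worker $t$, either $j$ has already been accepted or it is received with probability at least $1/p$. This gives Theorem 2 and, with $\tau=0$, the first part of Theorem 1. For the second part, any $2p$ consecutive iterations contain a complete pass, so we take $\tau=0$, $\sigma=2p$ and $\pi=1$.

We now prove the proposition. Note that $\eta\rho\le1$, $\lambda/\rho\le3\Gamma$ and $q\le\tau+1$. Write
$$a_k=\|\nabla_{S^k}f(w^k)\|,\quad g_k=\max_{j\notin S^k}|\nabla_jf(w^k)|,\quad\theta_k=\theta(w^k),\quad b_k=\|w^{k+1}-w^k\|.$$
Then $R(w^k)\le\max\{a_k,\ g_k-\theta_k/\eta\}$. Define
$$V_k=f(w^k)+\frac L2\sum_{i=1}^\tau(\tau+1-i)b_{k-i}^2,\qquad P_k=\sum_{l=k-\sigma}^{k+\sigma}b_l,\qquad D_k=V_{k-\sigma}-V_{k+\sigma+1}.$$

Let $f_S$ be the minimum of $f$ over vectors supported in $S$. Let $\bar w$ minimize $f$ over all vectors supported in one of the sets $S^0,S^1,\dots$. There are finitely many distinct such sets, so $\bar w$ exists. Put
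$$\Delta_k=V_k-f(\bar w),\qquad e_k=V_{k-\sigma}-f_{S^k},\qquad\phi(\gamma)=\sum_i\Big(\gamma|\bar w_i|-\frac\rho2\bar w_i^2\Big)_+ .$$
The vector $\bar w$ depends on the whole run. We use it only in bounds that hold for every run.

**Lemma 5.** *For every $k\ge0$:*

*(a) $V_k-V_{k+1}\ge\frac{\delta}{2\eta}b_k^2$;*

*(b) $\eta a_k\le3P_k$;*

*(c) $\Delta_{k-\sigma}\le\Gamma D_k+\phi(g_k)$ and $e_k\le\Gamma D_k$.*

*Proof.* Applying Assumption 1 to one step at a time gives, for $|U|\le s+1$ and $k\le k'$,
$$\|\nabla_Uf(w^k)-\nabla_Uf(w^{k'})\|\le L\sum_{l=k}^{k'-1}b_l. \tag{4}$$
This is our only use of sets larger than $s+1$. When $\sigma=0$ it is needed only with $k=k'$.

(a) Let $U$ and $v$ be those of iteration $k$. The vector $w^{k+1}_U$ is nearest to $v$ among vectors with at most $s/q$ nonzero entries, and $w^k_U$ is such a vector. Hence $\langle\hat g^k,w^{k+1}-w^k\rangle\le-b_k^2/(2\eta)$, as in [16]. By Assumption 1 and (4),
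$$f(w^{k+1})-f(w^k)\le\Big(\frac L2-\frac1{2\eta}\Big)b_k^2+\frac L2\sum_{i=1}^\tau\big(b_k^2+b_{k-i}^2\big).$$
The second term of $V_k$ changes by $\frac L2\big(\tau b_k^2-\sum_{i=1}^\tau b_{k-i}^2\big)$. Adding the two proves (a).

Consequently $\Delta_k$ is nonincreasing and $0\le e_k\le\Delta_{k-\sigma}\le\Delta$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{l=k}^{k'-1}b_l\Big)^2\le\frac{2\eta}{\delta}(k'-k)(V_k-V_{k'}),\qquad\text{and so}\qquad16P_k^2\le\eta^2\lambda D_k. \tag{5}$$

(b) Let $l\in[k,k+\tau]$ be the first iteration of worker $t$ from $k$ on, so that $S^l(t)=S^k(t)$. Each index $i\in S^l(t)$ that survives moves by $-\eta\hat g^l_i$. If $i\in S^l(t)$ is removed, then
$$\eta|\hat g^l_i|\le|w^l_i|+|v_i|\le|w^l_i|+|v_{j_l}|,$$
and $-w_i^l$ and $v_{j_l}$ are entries of the step. Thus $\eta\|\hat g^l_{S^l(t)}\|\le\sqrt2\,b_l$, and (4) gives
$$\eta\|\nabla_{S^k(t)}f(w^k)\|\le\sqrt2\,b_l+\eta LP_k.$$
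Distinct workers have distinct $l$. Therefore $\eta a_k\le(\sqrt2+\sqrt q\,\eta L)P_k\le3P_k$.

(c) Assumption 2 gives
$$f(w^k)-f(\bar w)\le\sum_i\Big[-\nabla_if(w^k)(\bar w_i-w^k_i)-\frac\rho2(\bar w_i-w^k_i)^2\Big]\le\frac{a_k^2}{2\rho}+\phi(g_k).$$
Here we maximized each term with $i\in S^k$, and used $w_i^k=0$ in the others. In the same way, $f(w^k)-f_{S^k}\le a_k^2/(2\rho)$. Finally, by (b) and (5),
$$V_{k-\sigma}-f(w^k)+\frac{a_k^2}{2\rho}\le D_k+\frac{P_k^2}{2\eta}+\frac{9P_k^2}{2\eta^2\rho}\le D_k+\frac{10T}{\eta\rho\delta}D_k\le\Gamma D_k.\qquad\square$$

Call $k$ *contracting* if $\Delta_{k-\sigma}\le2\Gamma D_k$. If $k$ is not contracting, then Lemma 5(c) gives
$$0<\Delta_{k-\sigma}\le2\phi(g_k),\qquad\text{and in particular }g_k>0. \tag{6}$$
The next lemma counts both kinds of progress. Its second bound does not depend on the scale of $\bar w$.

**Lemma 6.** *(a) For $0<x\le y$, at most $T(1+2\Gamma\ln(y/x))$ contracting iterations have $\Delta_{k-\sigma}\in[x,y]$.*

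*(b) Let $\mu>0$. Consider disjoint integer intervals $[l,l')$, each with its own number $\gamma>0$ such that*
$$\Delta_l\le2\phi(\gamma)\qquad\text{and}\qquad\gamma^2\le\mu(\Delta_l-\Delta_{l'}).$$
*There are at most $4s\mu/\rho$ such intervals.*

*Proof.* (a) Let $k<k'$ be congruent modulo $T$, with $k$ contracting. Then $\Delta_{k'-\sigma}\le\Delta_{k+\sigma+1}\le(1-\frac1{2\Gamma})\Delta_{k-\sigma}$. Now count each residue class separately.

(b) If $\bar w=0$, there is no such interval. Otherwise $2\phi$ is piecewise linear, vanishes up to some point, and then increases strictly to infinity. Let $h$ be its inverse on $(0,\infty)$. Then
$$\int_0^\infty\frac{dz}{h(z)^2}=\int_0^\infty\frac{2\phi'(\gamma)}{\gamma^2}\,d\gamma=\sum_{i:\bar w_i\ne0}2|\bar w_i|\int_{\rho|\bar w_i|/2}^\infty\frac{d\gamma}{\gamma^2}\le\frac{4s}\rho .$$
On $(\Delta_{l'},\Delta_l]$ we have $h\le\gamma$, so this range contributes at least $1/\mu$ to the integral. The ranges are disjoint. $\square$

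Call $k$ *productive* if $g_k^2\le\lambda D_k$. By (5), this holds whenever $\eta g_k\le4P_k$. We use three classes of iterations.

- $\mathcal A$: $k$ is productive and $\Delta_{k-\sigma}>\epsilon_0$.
- $\mathcal B$: $e_k>\epsilon_0$ and $\eta g_k\le2\theta_k$.
- $\mathcal C$: either $g_k>\epsilon$ and $\eta g_k>2\theta_k$, or $e_k\le\epsilon_0$ and $g_k-\theta_k/\eta>\epsilon$.

Membership in $\mathcal C$ is determined by $\mathcal F_k$, and it implies $g_k>\epsilon$.

**Lemma 7.** *Every bad iteration lies in $\mathcal A\cup\mathcal B\cup\mathcal C$. Given $\mathcal F_k$, an iteration $k\in\mathcal C$ is productive with probability at least $\pi$.*

*Proof.* If $k'$ is the first iteration from $k$ on that accepts a feature, then
$$\theta_k\le\sum_{l=k}^{k'}b_l. \tag{7}$$
Indeed, either $|S^k|<s$ and $\theta_k=0$, or iteration $k'$ sets a coordinate in $S^k$ to zero. If no feature is accepted in iterations $k,\dots,k+\sigma$, then $V_{k+\sigma+1}\ge f_{S^k}$, so $D_k\le e_k$. With (5), this shows that
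$$e_k\le\epsilon_0\ \text{ and }\ 4P_k>\eta\epsilon\quad\Longrightarrow\quad\theta_k\le P_k. \tag{8}$$

Let $k$ be bad and outside $\mathcal B\cup\mathcal C$. The definitions of these classes force $g_k-\theta_k/\eta\le\epsilon$. Hence $a_k>\epsilon$ or $b_k>\eta\epsilon$. In both cases $3P_k>\eta\epsilon$, so $\Delta_{k-\sigma}\ge D_k>\epsilon_0$. If $g_k\le\epsilon$, then $\eta g_k\le3P_k$. If $g_k>\epsilon$, then $\eta g_k\le2\theta_k$ and $e_k\le\epsilon_0$, so (8) gives $\eta g_k\le2P_k$. Thus $k\in\mathcal A$.

Now let $k\in\mathcal C$, and let $j$ attain $g_k$. Let $t$ be a worker with a free slot or, if there is none, a worker holding a coefficient of smallest magnitude. The $(s/q)$-th largest magnitude among the coefficients of $t$, padded with zeros, is $\theta_k$.

With probability at least $\pi$, in some iteration $l\in[k,k+\sigma]$ the feature $j$ is accepted by some worker, or is received and rejected by $t$. In that iteration $|v_j|\ge\eta g_k-P_k$ by (4). If $j$ is accepted, then $|v_j|\le b_l\le P_k$. If it is rejected, then $|v_j|$ is at most the smallest magnitude that $t$ retains, which is at most $\theta_k+P_k$. In both cases
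$$\eta g_k\le\theta_k+2P_k.$$
If $\eta g_k>2\theta_k$, this gives $\eta g_k\le4P_k$. Otherwise $e_k\le\epsilon_0$ and $2P_k>\eta\epsilon$, so (8) gives $\eta g_k\le3P_k$. $\square$

*Proof of Proposition 4.* We bound the sizes of the three classes.

**Class $\mathcal A$.** By Lemma 6(a) it has $O(T\Gamma\Lambda)$ contracting members. For the others, use (6) and apply Lemma 6(b) to the intervals $[k-\sigma,k+\sigma+1)$ with $\gamma=g_k$ and $\mu=\lambda$, one residue class modulo $T$ at a time. This gives $|\mathcal A|=O(T\Gamma(s+\Lambda))$.

**Class $\mathcal B$.** Since $\Delta_{k-\sigma}\ge e_k>\epsilon_0$, it also has $O(T\Gamma\Lambda)$ contracting members.

A *phase* is a maximal interval of indices $k$ on which $S^k$ equals a fixed set $S$. For such a phase put $F_l=V_l-f_S$. By Lemma 5(c), every $k$ in the phase satisfies
$$F_{k+\sigma+1}\le(1-1/\Gamma)F_{k-\sigma}. \tag{9}$$
As $e_k=F_{k-\sigma}$, a phase contains at most $T(1+\Gamma\Lambda)$ members of $\mathcal B$. At most one phase is infinite. We now count the finite phases that contain a noncontracting $k\in\mathcal B$.

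Fix such a phase and such a $k$. Let $k'$ be the last index of the phase, and put $D=V_k-V_{k'+1}$ and $W=T\lceil2\Gamma\rceil$. By (9), $0\le F_{l+W}\le F_l/4$ whenever $k\le l\le k'-W$.

Cut the iterations $k,\dots,k'$ into consecutive blocks of length $W$, the last possibly shorter. The last block lowers $V$ by at most $D$. If there are other blocks, then $F_k\le4D/3$, and the $i$-th of them ($i=0,1,\dots$) lowers $V$ by at most $4^{-i}F_k$. Now (7) and (5) give
$$\theta_k\le\big(1+2\sqrt{4/3}\big)\sqrt{2\eta WD/\delta}\le4\sqrt{2\eta WD/\delta},\qquad\text{so}\qquad g_k^2\le\frac{128W}{\eta\delta}D .$$
Also $\Delta_k\le2\phi(g_k)$ by (6). Lemma 6(b), applied to one interval $[k,k'+1)$ from each such phase, bounds their number by $512sW/(\eta\rho\delta)=O(s\Gamma^2)$. Hence $|\mathcal B|=O(sT\Gamma^3\Lambda)$.

**Class $\mathcal C$.** Whether $k$ is contracting depends on the future, so we need a substitute that is determined by $\mathcal F_k$. For $g_k>0$, let the *level* of $k$ be $\lfloor\log_2g_k\rfloor$. Put $n_0=T(1+2\Gamma\ln(8\Gamma))$. Call $k$ *mature* if more than $n_0$ unproductive iterations $k'\le k-\sigma-1$ have the same level as $k$. This is determined by $\mathcal F_k$.

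Let $k$ be mature and productive, with level $i$. Every earlier iteration $k'$ of level $i$ that is unproductive and contracting satisfies
$$4^i/\lambda\le D_k\le\Delta_{k'-\sigma}\le2\Gamma D_{k'}\le8\Gamma\,4^i/\lambda .$$
By Lemma 6(a) there are at most $n_0$ of them. So some earlier $k'$ of level $i$ is not contracting, and
$$\Delta_{k-\sigma}\le\Delta_{k'-\sigma}\le2\phi(g_{k'})\le2\phi(2g_k).$$
Apply Lemma 6(b) in each residue class with $\gamma=2g_k$ and $\mu=4\lambda$. It shows that every run has at most $16sT\lambda/\rho\le48sT\Gamma$ mature productive iterations. By Lemma 7,
$$\pi\sum_k\Pr(k\in\mathcal C\text{ and }k\text{ is mature})\le\sum_k\Pr(k\text{ is mature and productive})\le48sT\Gamma .$$

It remains to count the immature members of $\mathcal C$. The productive ones have $D_k>\epsilon_0$ and lie in $\mathcal A$. Each level has at most $n_0+\sigma+1$ immature unproductive iterations. A member of $\mathcal C$ is productive with positive conditional probability, so almost surely $\epsilon^2<g_k^2\le\lambda\Delta$. Thus only $O(\Lambda)$ levels occur, and they contribute $O(T\Gamma\Lambda\ln\Gamma)$ iterations.

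Adding the three bounds proves the proposition. $\square$

### A.2 Proof of Theorem 3

The notation of A.1 is not used here. The hard function is built from binary trees whose nodes must be discovered in post-order. A finished subtree is represented by its root alone, so few coefficients are large at any time. A support of size $s$ then contains a small coefficient, while a missing feature has a large gradient.

**Parameters.** Put $C=3/\vartheta$ and $A=15/\vartheta^2\ge C(C+2)$. Let $H\ge0$ be the largest integer with $800A2^H\le\kappa$. For heights up to $H$ define
$$B_h=20A2^h,\qquad\beta_h=\frac{4B_h}\kappa\le\frac1{10},\qquad E_0=A,\qquad E_{h+1}=A+2(E_h+\beta_hB_h).$$
Then $(E_h+A)/2^h=2A+20A\sum_{i<h}\beta_i\le4A$. Hence
$$E_{h+1}\le B_h\quad(h<H),\qquad E_H+(H+1)A\le B_H/4. \tag{10}$$

**Trees.** Take $\ell=\lfloor s/8\rfloor$ complete binary trees of height $H$, with roots $r_1,\dots,r_\ell$. Number the nodes $1,\dots,N$, tree by tree and in post-order. Then
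$$\vartheta^2s\kappa/384000\le N\le s\kappa/10^4. \tag{11}$$
For a node $u$, let $B_u,\beta_u,E_u$ be the values at its height; leaves have height zero.

Let $\mathrm{Up}(v)$ consist of $v$ and its ancestors. Let $\mathrm{Left}(v)$ consist of the children of $v$ and the left siblings of members of $\mathrm{Up}(v)$. Then $|\mathrm{Left}(v)|\le H+1$. The subtrees rooted in $\mathrm{Left}(v)$ partition the nodes that precede $v$ in its tree.

**The function.** For $y\in Y=\prod_u[0,B_u+1]$ write $z_u=(y_u-1)_+$. Tree $i$ has the following *pieces*:
$$\begin{aligned}
\chi_v&=Cy_v+\sum_{u\in\mathrm{Up}(v)}z_u+\sum_{u\in\mathrm{Left}(v)}(E_u+\beta_uz_u)&&\text{for each node $v$ of the tree},\\
\chi_{i,0}&=E_H+z_{r_i}/2,\\
\chi_{i,d}&=z_{r_i}+y_{r_{i-d}}/4-(H+2-d)A&&\text{for }1\le d\le\min\{H+1,i-1\}.
\end{aligned}$$
Define
$$J(y)=\sum_u(z_u-y_u)+\frac14\sum_{i<\ell}y_{r_i}-\sum_{i=1}^\ell\min\{\chi(y):\chi\text{ is a piece of tree }i\}.$$
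A piece involves $z_u$ only for nodes of its own tree, with coefficients in $[0,1]$. So $J$ is a maximum of functions that are affine in $y$ plus a nonnegative combination of the $z_u$. Hence $J$ is convex.

A *placement* assigns two features $\xi_u,\xi_u'$ to each node $u$, all distinct. The other features are *decoys*. Put
$$Q_u(x)=\tfrac12(x-w_{\xi_u})_+^2+\tfrac12(x-w_{\xi'_u})_+^2,\qquad\psi(a)=\min_{x\ge0}\big\{\tfrac12(x-a)_+^2+\tfrac12x^2-x\big\},$$
$$f(w)=\frac\rho2\|w\|^2+\sum_{j\text{ decoy}}\psi(w_j)+\min_{y\in Y}\Big\{J(y)+\sum_uQ_u(y_u)\Big\}.$$

Recall that the Moreau envelope $\min_x\{G(x)+\frac12\|x-w\|^2\}$ of a proper closed convex function $G$ is convex. Its gradient is $w$ minus the minimizer, and is $1$-Lipschitz. Since $(y-a)_+^2=\min_{x\ge y}(x-a)^2$, the function $f-\frac\rho2\|\cdot\|^2$ is such an envelope. Thus $f$ is $\rho$-strongly convex with $L$-Lipschitz gradient.

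If $j$ is a feature of $u$, then $\nabla_jf(w)=\rho w_j-(y_u-w_j)_+$, where $y$ attains the minimum. If $j$ is a decoy with $w_j=0$, then $\nabla_jf(w)=-1/2$.

We need three lemmas.

**Lemma 8.** *Let $y\in Y$. Suppose that $y_v\le C+1$ and that $z_u=0$ for all proper ancestors $u$ of $v$. Then:*

*(a) $\chi_v\le E_H$;*

*(b) $\chi_v\le\chi_{v'}$ for every later node $v'$ of the same tree;*

*(c) if also $z_u=B_u$ on $\mathrm{Left}(v)$, then $\chi_v\le\chi_{v'}$ for every earlier node $v'$ of that tree.*

*Proof.* For $a\in\mathrm{Up}(v)$ put
$$X(a)=Cy_v+z_v+\sum_{u\in\mathrm{Left}(v),\ u\text{ below }a}(E_u+\beta_uz_u).$$
We claim that $X(a)\le E_a$. For $a=v$ this follows from $Cy_v+z_v\le A$ and the recursion for $E_h$. Passing from a node of height $h$ to its parent adds at most $E_h+\beta_hB_h$, which preserves the claim. Taking $a$ to be the root gives (a).

The members of $\mathrm{Left}(v)$ not below $a$ are the left siblings of members of $\mathrm{Up}(a)$.

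For (b), let $a\in\mathrm{Left}(v')$ be the node whose subtree contains $v$. These siblings also lie in $\mathrm{Left}(v')\setminus\{a\}$. So $\chi_{v'}-\chi_v\ge E_a-X(a)\ge0$.

For (c), let $u\in\mathrm{Left}(v)$ be the node whose subtree contains $v'$, and let $a$ be its parent. The siblings again lie in $\mathrm{Left}(v')$, and $u\in\mathrm{Up}(v')$. So $\chi_{v'}-\chi_v\ge B_u-X(a)\ge0$ by (10). $\square$

**Lemma 9.** *If $w\in\Omega(s)$ and $R(w)\le1/(10\kappa)$, then $w$ is nonzero on both features of every root. Moreover, $\Delta\le8s\kappa/\vartheta^2$.*

*Proof.* We first compute the minimizer $w^S$ of $f$ over vectors supported in an arbitrary set $S$. Call a node *full* if both its features are in $S$.

For $y\ge0$, the minimum over $a$ of $\frac\rho2a^2+\frac12(y-a)_+^2$ is $y^2/(2\kappa)$, attained at $a=y/L$. Hence $w^S_j=y_u/L$ for each feature $j\in S$ of a node $u$, where $y$ is the unique minimizer over $Y$ of
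$$J(y)+\frac12\sum_uc_uy_u^2. \tag{12}$$
Here $c_u=2/\kappa$ if $u$ is full, and $c_u\in[1,2]$ otherwise. In the same way, $0\le w^S_j\le1/L$ for each decoy $j\in S$.

Select one piece in each tree $i$ as follows.

- If $r_i$ is full, select $\chi_{i,0}$ and call the tree *done*.
- Otherwise, if $r_{i-d}$ is not full for some $1\le d\le\min\{H+1,i-1\}$, select $\chi_{i,d}$ with the least such $d$. Call the tree *idle*.
- Otherwise call the tree *live*. Start at its root, and move to the leftmost child that is not full for as long as there is one. At the final node $v$, select $\chi_v$. No member of $\mathrm{Up}(v)$ is full, and every member of $\mathrm{Left}(v)$ is full.

Replacing each minimum in $J$ by the selected piece gives a separable lower bound on (12). Up to a constant, its term for $u$ is
$$\tfrac12c_uy_u^2-\omega_uy_u+\alpha_uz_u,\qquad\alpha_u\in[0,1].$$
Apart from an extra $C$ at selected nodes, $\omega_u=1$ at nonroots and $\omega_u\in\{3/4,1\}$ at roots. This is because the term $y_{r_i}/4$ can occur only in the selected piece of the next tree whose root is not full. The minimizer of the lower bound is therefore as follows.

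1. If $u$ is a full root, or lies in $\mathrm{Left}(v)$ for a selected node $v$, then $\omega_u-\alpha_u\ge\beta_u\ge c_u(B_u+1)$. Hence $z_u=B_u$.
2. A selected node $v$ has $\alpha_v=0$, so $y_v=\omega_v/c_v\in[C/2,C+1]$.
3. Every other node has $\omega_u\le1$, and has $\alpha_u=1$ or $c_u\ge1$. Hence $y_u\le1$.

We check, using (10), that at this point each selected piece is smallest in its tree.

- In a done tree, the selected piece equals $E_H+B_H/2$. All other pieces are at least $B_H-(H+1)A$.
- In a live tree, Lemma 8 shows that $\chi_v$ is the smallest node piece and that $\chi_v\le E_H\le\chi_{i,0}$. The remaining pieces refer to full roots, so they are at least $B_H/4-(H+1)A\ge E_H$.
- In an idle tree, $z_{r_i}=0$ and $y_{r_{i-d}}\le C+1$, so $\chi_{i,d}\le-(H+1-d)A\le0$. Pieces $\chi_{i,d'}$ with $d'>d$ are at least $-(H+1-d)A$. Those with $1\le d'<d$ refer to full roots and are nonnegative, as are all the remaining pieces.

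The lower bound is thus tight at its minimizer, which must be the minimizer of (12).

The indices of two live trees differ by at least $H+2$. So the number of nodes with $y_u>1$ is at most
$$\ell+\Big(1+\frac\ell{H+2}\Big)(H+2)=2\ell+H+2.$$
These nodes have at most $4\ell+2H+4<s$ features, because $H+2<\log_2\kappa\le s/4$. Therefore
$$\theta(w^S)\le1/L. \tag{13}$$

Taking $S=\emptyset$ also shows that $\|\nabla f(0)\|_\infty\le C+1$. By strong convexity, $\Delta\le s(C+1)^2/(2\rho)\le8s\kappa/\vartheta^2$.

Now let $R(w)\le1/(10\kappa)$ and $S=\operatorname{supp}(w)$. Strong convexity gives $\|w-w^S\|\le1/(10\kappa\rho)=1/(10L)$. By (13), $\theta(w)/\eta\le1.1/\vartheta$.

Suppose that some root is not full. The first such root belongs to a live tree, whose selected node has a feature $j\notin S$. Then $|\nabla_jf(w^S)|\ge C/2=1.5/\vartheta$, so $|\nabla_jf(w)|\ge1.4/\vartheta$. This gives $R(w)\ge0.3$, a contradiction. $\square$

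The next lemma shows that undiscovered features behave exactly like decoys.

**Lemma 10.** *For each node $t$ there is a function $\Psi_t$, independent of the placement, with the following property. If $w$ vanishes on both features of $t$ and on at least one feature of every later node, then $f(w)$ equals*
$$f_t(w):=\frac\rho2\|w\|^2+\Psi_t\big((w_{\xi_u},w_{\xi'_u})_{u<t}\big)+\sum_{j\notin\{\xi_u,\xi'_u:\,u<t\}}\psi(w_j).$$

*Proof.* Let $t$ lie in tree $i$. Delete the pieces $\chi_v$ with $v>t$ from tree $i$. From each later tree $i'$, delete all pieces except $\chi_{i',1}$. This turns $J$ into a function $J^t\le J$.

In $J^t$, the terms $y_{r_{i'}}/4$ with $i'\ge i$ cancel. So for $u>t$, the function $J^t$ depends on $y_u$ only through the term $-y_u$ and through $z_u$, and it is nondecreasing in $z_u$.

Since $w$ vanishes on a feature of $u$, the function $Q_u(x)-x$ attains its minimum over $x\ge0$ in $[0,1]$. The minimum value is $\psi(w_{\xi_u})+\psi(w_{\xi'_u})-\psi(0)$. Hence $J^t+\sum_uQ_u$ has a minimizer $y$ with $z_u=0$ for all $u>t$.

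The remaining minimization, over $y_1,\dots,y_t$, involves only $Q_t(x)=x^2$ and the $Q_u$ with $u<t$. Thus replacing $J$ by $J^t$ in the definition of $f$ gives an expression of the form $f_t$.

It remains to show that $J(y)=J^t(y)$ at this minimizer. The function $J^t+(C+1)y_t$ is nondecreasing in $y_t$, and $Q_t(x)=x^2$. So $y_t\le C+1$. By Lemma 8(b), the pieces deleted from tree $i$ are at least $\chi_t$. In a later tree $i'$ we have $z_{r_{i'}}=0$ and $y_{r_{i'-1}}\le C+1$. So $\chi_{i',1}\le-HA$, while every other piece of that tree is at least $-HA$. $\square$

*Proof of Theorem 3.* By (11), the algorithm makes at most $K=Np/100$ loads. Fix its random seed, and draw all $\xi_u,\xi'_u$ independently and uniformly from $\{1,\dots,p\}$.

We simulate the algorithm with a pointer $t$, initially $1$. After each load, we increase $t$ for as long as the held set $U$ contains a feature of node $t$. If $t$ reaches $N+1$, we stop. Otherwise we answer with the restriction of $f_t$ to $U$. The formula for $f_t$ makes sense even if the drawn features are not distinct. We bound the probabilities of three events.

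*The pointer reaches $N+1$.* The run until the pointer reaches $t$ depends only on the features of nodes $u<t$. So does its continuation with the pointer frozen at $t$. The set held at that moment and the next $\lfloor p/50\rfloor$ loads cover at most $M+p/50\le p/40$ features. Hence the pointer leaves $t$ within $p/50$ further loads with probability at most $1/20$. If the pointer reaches $N+1$ within $K$ loads, this happens for at least half of the nodes. By Markov's inequality, the probability is at most $1/10$.

*For some node $u$, both its features are held when an answer is given with $t<u$.* The sets held at such times do not depend on $(\xi_u,\xi'_u)$. Together they contain at most $2KM$ ordered pairs of features. Summing over $u$, the probability is at most $2NKM/p^2=N^2M/(50p)<10^{-7}$.

*Two drawn features coincide.* This has probability at most $2N^2/p<10^{-7}$.

With probability more than $3/4$, none of these events occurs. In that case the draw is a placement, and Lemma 10 shows that all answers agree with the true function $f$. The final held set does not contain both features of the last root, which is node $N$. By Lemma 9, the output has $R(w)>1/(10\kappa)$.

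Averaging over the seed, we obtain one placement on which the algorithm fails with probability at least $3/4$. $\square$
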